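# On the Learnability of Combinatory Categorial Grammars from Strings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kanazawa proved that classical categorial grammars with at most $k$ types per word are learnable from strings in Gold's model, because their languages have finite elasticity. He left the corresponding question open for combinatory grammars. We answer it for all standard systems of application, composition and type raising. Learnability from strings survives the addition of first-degree composition, and it survives the addition of unrestricted type raising. It fails, already with one type per word, when both are added or when second-degree composition is added. From derivation structures, by contrast, $k$-valued grammars are learnable for every finite set of rules. Our algorithm is based on the unification of principal parses. Its convergence on strings comes from a new count invariant.

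**Keywords:** formal learning theory, Combinatory Categorial Grammar, finite elasticity, unification, count invariants.

## 1 Introduction

> *Language must make infinite use of finite means.*
>
> After Wilhelm von Humboldt.

In Gold's model of learning (see [Gol67]), a learner reads the sentences of a language one at a time and must eventually settle on a correct grammar. Categorial grammars suit this model well, since their rules are universal and only the lexicon has to be found. When application is the only rule, a bound on the number of types per word is enough to make them learnable from plain strings (see [Kan96, Kan98]).

Linguistic description needs more than application. Combinatory Categorial Grammar (see [Ste00]) adds composition and type raising, and it is widely used both in parsing and in models of language acquisition (see [KSJ18, AKS+17]). Kanazawa's theorem does not cover these rules. We determine which of them can be added without losing learnability from strings.

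Our learning algorithm follows Bonato's treatment of rigid Lambek grammars in [Bon06], which continues [BP90, Kan98]. There each example comes with a proof tree. The learner computes its *principal parse* and unifies the types of each word. The resulting grammars form an ascending chain, and the chain stops because the size of its members is bounded by that of the target.

A learner who sees only strings must guess the trees, and after a wrong guess the target no longer bounds anything. We show that, with composition of degree one, a finite part of the data supplies a bound in its place.

Section 2 recalls the facts from learning theory that we need, and Section 3 defines combinatory grammars. Section 4 reviews earlier work and describes our results. Section 5 studies the grammars obtained from principal parses. Section 6 gives the learning algorithm and applies it to structures. Section 7 proves the positive results for strings, and Section 8 proves the negative ones.

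## 2 Basic Notions

### 2.1 Learning Functions and Learnability

Let $\mathcal G$ be a class of grammars, each of which generates a language. The members of a language are called *examples*. They will be either strings or trees.

**Definition 2.1 (Learnability).** A *learning function* is a partial map from finite sequences of examples to grammars. It *learns* $\mathcal G$ if, for every infinite sequence enumerating the language of a grammar in $\mathcal G$, its values on the initial segments are eventually equal to one grammar of $\mathcal G$ generating that language. The class is *learnable* if such a function exists, and *effectively learnable* if a computable one exists.

### 2.2 Criteria for Learnability and Unlearnability

**Definition 2.2.** A class of languages has a *limit point* if it contains a chain $L_0\subsetneq L_1\subsetneq\cdots$ together with its union.

It has *infinite elasticity* if there are examples $u_0,u_1,\dots$ and languages $L_0,L_1,\dots$ in the class such that, for all $n$,
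$$u_n\notin L_n\qquad\text{and}\qquad \{u_0,\dots,u_n\}\subseteq L_{n+1}.$$
Otherwise it has *finite elasticity*.

A class with a limit point has infinite elasticity: take $u_n\in L_{n+1}\setminus L_n$. We use three published results.

**Theorem 2.3 (after Gold; see [Kan98]).** *If the languages of $\mathcal G$ have a limit point, then $\mathcal G$ is not learnable.*

**Theorem 2.4 (Wright [Wri89, MSW91]).** *Let $\mathcal G$ be recursively enumerable, with membership decidable uniformly in the grammar. If its languages have finite elasticity, then $\mathcal G$ is effectively learnable.*

**Theorem 2.5 (Kanazawa [Kan96]).** *Let $\rho\subseteq\Sigma^*\times\Delta^*$ relate each string of $\Sigma^*$ to finitely many strings. If a class $\mathcal M$ of languages over $\Delta$ has finite elasticity, then so does $\{\rho^{-1}[M]\mid M\in\mathcal M\}$.*

## 3 Combinatory Grammars

### 3.1 Types and Rules

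The *atoms* are countably many variables and finitely many constants, one of which is $s$. *Types* are built from atoms with the two slashes $/$ and $\backslash$. A type that is not an atom is *compound*. Substitutions replace variables by types and fix the constants.

We follow Steedman's notation rather than Lambek's: in both $A/B$ and $A\backslash B$, the *result* is $A$ and the *argument* is $B$. The symbol $|$ stands for either slash, and slashes associate to the left. Every type can be written as $h|_1A_1\cdots|_nA_n$ for a unique atom $h$, its *head*. Atoms have *depth* $0$, and $A|B$ has depth one more than the larger of the depths of $A$ and $B$.

**Definition 3.1 (Rules).** A *rule* is an expression $A_1\ \cdots\ A_m\Rightarrow A_0$, where $m\ge1$ and the $A_i$ are types. Its *instances* are obtained by applying a substitution to all the $A_i$.

**Definition 3.2 (Composition and Type Raising).** The forward and backward *composition rules of degree* $d\ge 0$ are
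$$X/Y\quad Y\beta\ \Rightarrow\ X\beta,\qquad\qquad Y\beta\quad X\backslash Y\ \Rightarrow\ X\beta,$$
where $\beta=|_1Z_1\cdots|_dZ_d$ and $X,Y,Z_1,\dots,Z_d$ are distinct variables. There is one rule for each direction and each choice of slashes. The premise $X|Y$ is *primary* and the other is *secondary*.

A composition rule is *harmonic* if all the slashes of $\beta$ agree with that of the primary premise, and *crossed* otherwise. The two rules of degree $0$ are the *application* rules.

The forward and backward *raising rules* are
$$X\Rightarrow Y/(Y\backslash X),\qquad\qquad X\Rightarrow Y\backslash(Y/X).$$
In an instance of raising, the value of $Y$ is called the *target*.

**Definition 3.3.** A rule set is *standard of degree $d$* if it consists of

- all harmonic composition rules of degree at most $d$,
- any selection of crossed composition rules of degree at most $d$, and
- either both raising rules or neither.

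A rule set is *tame* if it is finite and each of its rules is either an instance of a composition rule of degree at most $1$ or a variable-free instance of a raising rule.

Thus a tame set may raise $np$ to $s/(s\backslash np)$, for a constant $np$, but it may not raise arbitrary types.

### 3.2 Structures, Parses and Languages

We fix a finite rule set $R$, common to all grammars, and a finite alphabet $\Sigma$ of words.

**Definition 3.4.** A *grammar* is a finite relation between words and types. It is *$k$-valued* if it assigns at most $k$ types to each word, and *rigid* if it is $1$-valued. Its *depth* is the largest depth of a type it assigns, or $0$ if it assigns none.

**Definition 3.5.** A *structure* is a finite ordered tree whose leaves are labelled by words, and in which each internal node with $m$ children is labelled by a rule of $R$ with $m$ premises. Its *yield* is the string of its leaves.

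A *typing* of a structure gives a type to each node, so that the root has type $s$ and each internal node forms with its children an instance of its rule. A typing is a *parse in $G$* if the type of each leaf is assigned by $G$ to the word at that leaf.

The *structure language* $\mathrm{SL}(G)$ is the set of structures having a parse in $G$. The *string language* $\mathrm L(G)$ is the set of their yields.

We speak of learning *from structures* or *from strings* according to which language is presented. Structures show no types.

## 4 Are Combinatory Grammars Learnable?

### 4.1 Kanazawa's Results

For application alone, Buszkowski and Penn [BP90] showed how to obtain a lexicon from structures by unification. Kanazawa [Kan96, Kan98] proved that rigid structure languages have finite elasticity. By Theorem 2.5 he transferred this property to $k$-valued grammars and to strings.

He also considered *general combinatory grammars*, which use an arbitrary finite set of rules. Unification still learns the rigid ones from structures. He left their finite elasticity open, and with it the passage to $k$-valued grammars and to strings. The problem is restated in [Mor05].

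### 4.2 Costa Florêncio's and Moreau's Results

Costa Florêncio [CF03a] and Moreau [Mor05] studied sufficient conditions under which classes of combinatory grammars have finite elasticity. These are the closest predecessors of the present work. We have not been able to compare our statements with their full texts. To our knowledge, neither they nor later authors decide learnability from strings for the standard systems of Definition 3.3.

### 4.3 Results on Lambek Grammars

Rigid Lambek grammars are learnable from proof trees [Bon06] and from proof frames [BR14]. They are not learnable from strings [FL02], and neither are their non-associative and commutative variants [BF03, CF03b]. These theorems do not decide our problem, because a lexicon generally generates different languages under the Lambek calculus and under combinatory rules.

### 4.4 Our Results

For standard rule sets and every $k\ge1$, learnability of $k$-valued grammars from strings is given by the following table (Theorem 8.4).

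| | degree $0$ | degree $1$ | degree $\ge2$ |
|---|---|---|---|
| without raising | learnable (Kanazawa) | **learnable** | **not learnable** |
| with raising | **learnable** | **not learnable** | **not learnable** |

Finite elasticity holds exactly in the learnable cases. The positive entries hold over every alphabet and place no bound on the size, order or arity of types. The negative entries need at most five words.

We also prove two more general positive results. Every tame rule set is learnable from strings (Theorem 7.6), so composition may be combined with finitely many fixed instances of raising. From structures, $k$-valued grammars are learnable for every finite rule set (Theorem 6.5), even when finite elasticity fails.

## 5 Rigid Combinatory Grammars

Fix $k$ and let $\Delta=\Sigma\times\{1,\dots,k\}$. Erasing the indices turns a rigid grammar $G$ over $\Delta$ into a $k$-valued grammar $\overline G$ over $\Sigma$. Every $k$-valued grammar arises in this way, and the languages of $\overline G$ are obtained from those of $G$ by erasing indices. In this section all structures and grammars are over $\Delta$.

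### 5.1 Substitutions and Principal Parses

The material of this subsection is the method of [BP90, Kan98, Bon06], stated for our rules.

For rigid grammars, write $G\sqsubseteq G'$ if there is a substitution $\sigma$ such that $G'(a)=\sigma(G(a))$ whenever $G(a)$ is defined.

**Lemma 5.1.** *If $G\sqsubseteq G'$, then $\mathrm{SL}(G)\subseteq\mathrm{SL}(G')$ and $\mathrm{depth}(G)\le\mathrm{depth}(G')$. Up to renaming of variables, there are finitely many rigid grammars of any given depth.*

*Proof.* Substitutions send parses to parses and do not decrease depth. The last assertion holds because there are finitely many words and constants. ∎

Give a variable to each node of a structure $T$, and a copy of its rule with fresh variables to each internal node. The typings of $T$ are then given by the solutions of a finite unification problem. So if $T$ has a typing, we can compute one of which all the others are instances. We call it the *principal parse* of $T$.

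**Definition 5.2.** Let $E$ be a finite set of structures, and take their principal parses with pairwise disjoint variables. The *general form* $\mathrm{GF}(E)$ assigns to each word all the types of its leaves. Let $\sigma_E$ be a most general unifier that identifies, for each word, all of these types. Put
$$\mathrm{RG}(E)=\sigma_E[\mathrm{GF}(E)].$$
This rigid grammar is undefined if a principal parse or the unifier does not exist.

**Example 5.3.** Consider the structure which composes $\mathtt a$ with $\mathtt b$ by the forward harmonic rule of degree $1$, and then applies the result to $\mathtt c$. Its principal parse has leaf types $s/y$, $y/z$ and $z$. Adding the structure which applies $\mathtt a$ directly to $\mathtt c$ forces $y=z$. The resulting grammar is $\mathtt a\mapsto s/y$, $\mathtt b\mapsto y/y$, $\mathtt c\mapsto y$.

**Proposition 5.4.** *For a rigid grammar $G$, we have $E\subseteq\mathrm{SL}(G)$ if and only if $\mathrm{RG}(E)$ exists and $\mathrm{RG}(E)\sqsubseteq G$.*

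*Proof.* Suppose $E\subseteq\mathrm{SL}(G)$. Parses in $G$ are instances of the principal parses, whose variables are disjoint. Hence a single substitution $\sigma$ sends every type of each word $a$ in $\mathrm{GF}(E)$ to $G(a)$. So $\sigma_E$ exists and $\sigma=\tau\circ\sigma_E$ for some $\tau$, which witnesses $\mathrm{RG}(E)\sqsubseteq G$.

Conversely, applying $\sigma_E$ to the principal parses shows that $E\subseteq\mathrm{SL}(\mathrm{RG}(E))$. Now use Lemma 5.1. ∎

### 5.2 Bounding the Depth without a Target

We need bounds on $\mathrm{RG}(E)$ that do not refer to a grammar above it. They rest on the familiar principle that a most general solution contains no structure that the equations do not require.

For a finite set $F$ of compound types, define a map $\alpha$ on types. It fixes every atom, and
$$\alpha(A|B)=\begin{cases}\alpha(A)\,|\,\alpha(B)&\text{if }A|B\in F,\\ s&\text{otherwise.}\end{cases}$$
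For a substitution $\sigma$, let $\sigma^\alpha$ be the substitution $x\mapsto\alpha(\sigma(x))$.

**Lemma 5.5.** *Every type $\alpha(A)$ has depth at most $|F|$. If $\sigma(B)\in F$ for every compound subtype $B$ of $A$, then $\alpha(\sigma(A))=\sigma^\alpha(A)$.*

*Proof.* The slashes along a branch of $\alpha(A)$ come from members of $F$, each a proper subtype of the preceding one. These members are distinct, which gives the first assertion. The second follows by induction on $A$. It holds by definition for atoms, and at a compound type the hypothesis selects the first clause for $\alpha$. ∎

**Lemma 5.6.** *Suppose that $G=\mathrm{RG}(E)$ exists.*

*(i) If $\mathrm{GF}(E)$ has depth at most $h$, then $G$ has depth at most $2^h|\Delta|$.*

*(ii) Let $r$ bound the depth of the types in the rules of $R$. If the members of $E$ have parses in $G$ whose nodes carry at most $N$ distinct types altogether, then $G$ has depth at most $2^rN$.*

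*Proof.* (i) Let $F$ consist of the compound subtypes occurring at distance less than $h$ from the root of some $G(a)$. Then $|F|\le2^h|\Delta|$.

If $\mathrm{GF}(E)$ assigns $A$ to $a$, then $\sigma_E(A)=G(a)$, so $\sigma_E$ sends every compound subtype of $A$ into $F$. Lemma 5.5 gives $\sigma_E^\alpha(A)=\alpha(G(a))$. Thus $\sigma_E^\alpha$ is also a unifier. Since $\sigma_E$ is most general, $\alpha(G(a))$ is an instance of $G(a)$. Hence $G(a)$ has depth at most $|F|$.

(ii) Let $F$ consist of the compound subtypes occurring at distance less than $r$ from the root of one of the $N$ types. Then $|F|\le2^rN$.

Apply $\alpha$ to every type in the parses. The roots keep the type $s$. By Lemma 5.5, the instance of a rule under $\sigma$ becomes its instance under $\sigma^\alpha$. So we obtain parses of $E$ in the rigid grammar $G'$ given by $G'(a)=\alpha(G(a))$. By Proposition 5.4, $G\sqsubseteq G'$, and therefore $G$ has depth at most $|F|$. ∎

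## 6 Learning by Unification

### 6.1 The Algorithm

The algorithm has two modes.

- In *structure mode*, $R$ is any finite rule set and the examples are structures over $\Sigma$. An *analysis* of an example is obtained by giving each leaf an index in $\{1,\dots,k\}$.
- In *string mode*, $R$ is tame and the examples are strings over $\Sigma$. An *analysis* of $u$ is a structure over $\Delta$ which has a typing and whose yield, with indices erased, is $u$.

In both modes an example has finitely many analyses, and they can be computed. For strings, note that each unary rule of a tame set is variable-free and increases depth. A structure with a typing therefore has at most $|R|$ unary nodes in a row.

A *hypothesis* is a finite list $E$ of analyses such that $\mathrm{RG}(E)$ exists. Let $\Lambda(E)$ be the structure language or the string language of $\overline{\mathrm{RG}(E)}$, according to the mode. By Proposition 5.4, an example belongs to $\Lambda(E)$ exactly when it has an analysis $T$ with $\mathrm{RG}(\{T\})\sqsubseteq\mathrm{RG}(E)$. This is decidable by matching.

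Fix an effective enumeration $v_0,v_1,\dots$ of all possible examples, and an effective linear order on lists of analyses.

**Learning Algorithm.**

- **Input:** examples $u_0,\dots,u_n$.
- **Output:** a $k$-valued grammar generating them, if there is one.

**Step 1.** Let $H_0$ contain only the empty list.

**Step 2.** For $i=0,\dots,n$, form $H_{i+1}$ from $H_i$ as follows. Keep each $E$ with $u_i\in\Lambda(E)$. Replace each other $E$ by all the hypotheses obtained by appending to it one analysis of $u_i$.

**Step 3.** If $H_{n+1}$ is empty, fail. Otherwise choose the first $E\in H_{n+1}$ that minimizes $|\Lambda(E)\cap\{v_0,\dots,v_n\}|$, and return $\overline{\mathrm{RG}(E)}$.

The comparison of languages on growing finite sets in Step 3 follows Kanazawa's learner for strings.

### 6.2 Properties of the Algorithm

**Lemma 6.1.** *For every $n$:*

*(i) each $E\in H_n$ satisfies $\{u_0,\dots,u_{n-1}\}\subseteq\Lambda(E)$;*

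*(ii) if the language $L$ of a $k$-valued grammar contains $u_0,\dots,u_{n-1}$, then $\Lambda(E)\subseteq L$ for some $E\in H_n$.*

*Proof.* Let $E'$ be obtained from $E$ by appending an analysis of $u_i$. Proposition 5.4 gives $\mathrm{RG}(E)\sqsubseteq\mathrm{RG}(E')$, and so
$$\Lambda(E)\cup\{u_i\}\subseteq\Lambda(E').\tag{1}$$
This proves (i) by induction.

For (ii), let $L$ be the language of $\overline G$, with $G$ rigid. We show by induction that some $E\in H_n$ is contained in $\mathrm{SL}(G)$. This holds for the empty list. Suppose such an $E$ is replaced on reading $u_i$. Since $u_i\in L$, it has an analysis $T\in\mathrm{SL}(G)$, and by Proposition 5.4 the list $E,T$ is one of the replacements. Finally, $E\subseteq\mathrm{SL}(G)$ gives $\mathrm{RG}(E)\sqsubseteq G$, whence $\Lambda(E)\subseteq L$. ∎

The next definition isolates what convergence requires.

**Definition 6.2.** An infinite sequence of examples is *bounded* if the following holds. Whenever $T_0,T_1,\dots$ are analyses of examples in the sequence and all the grammars $\mathrm{RG}(\{T_0,\dots,T_j\})$ exist, these grammars have bounded depth. The bound may depend on $T_0,T_1,\dots$

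**Lemma 6.3.** *On a bounded sequence, the sets $H_n$ are eventually constant.*

*Proof.* The hypotheses that ever appear form a tree, in which the children of a hypothesis are its replacements. Each hypothesis is created once and replaced at most once, so the tree is finitely branching.

By (1), the languages $\Lambda(E)$ increase strictly along a branch. An infinite branch would thus give grammars of bounded depth with infinitely many different languages, contrary to Lemma 5.1. By König's lemma the tree is finite, so only finitely many replacements take place. ∎

**Proposition 6.4.** *(i) If a bounded sequence enumerates the language $L$ of a $k$-valued grammar, then the algorithm converges on it to a grammar for $L$.*

*(ii) If every sequence of examples is bounded, then the languages of $k$-valued grammars have finite elasticity.*

*Proof.* (i) Let $H$ be the final value of $H_n$. By Lemma 6.1, every $E\in H$ satisfies $L\subseteq\Lambda(E)$, and at least one satisfies $L=\Lambda(E)$. Since $H$ is finite, for large $n$ the set $\{v_0,\dots,v_n\}$ meets every nonempty difference $\Lambda(E)\setminus L$ with $E\in H$. From then on, Step 3 selects the first member of $H$ whose language is $L$.

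(ii) Suppose that $u_n$ and $L_n$ witness infinite elasticity. Run the algorithm on $u_0,u_1,\dots$ and take $n$ with $H_n=H_{n+1}$. By Lemma 6.1(ii), some $E\in H_n$ has $\Lambda(E)\subseteq L_n$. Since $E\in H_{n+1}$, Lemma 6.1(i) gives $u_n\in\Lambda(E)$. This contradicts $u_n\notin L_n$. ∎

**Theorem 6.5.** *For every finite rule set and every $k$, the class of $k$-valued grammars is effectively learnable from structures.*

*Proof.* Consider an enumeration of $\mathrm{SL}(G)$, where $G$ is $k$-valued of depth $h$. Let $T$ be any analysis of one of the examples. A parse of that example in $G$ is a typing of $T$, because typings do not depend on the labels of the leaves. So the leaf types in the principal parse of $T$ have depth at most $h$.

It follows that $\mathrm{GF}(E)$ has depth at most $h$ for every finite set $E$ of such analyses. By Lemma 5.6(i) the enumeration is bounded, and Proposition 6.4(i) applies. ∎

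## 7 Learning Combinatory Grammars from Strings

The last proof used the fact that only the indices were guessed, while the trees were correct. For strings we need a bound that also holds when the trees are wrong.

### 7.1 Pivots and Their Count

From now on every rule is an instance of composition or of raising, and a binary rule has the degree of the composition rule it instantiates.

Recall van Benthem's count of an atom $z$ (see [vB91]). It is $1$ on $z$ and $0$ on the other atoms, and it satisfies $\#_z(A|B)=\#_z(A)-\#_z(B)$. In composition and raising, the count of the conclusion is the sum of the counts of the premises.

We introduce a related count, with one coordinate for each *type*. It is not preserved by binary rules, but we can say exactly what each of them loses.

**Definition 7.1.** Consider the rational vector space with a basis vector $[A]$ for each type $A$. The *weight* of a type is given by
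$$w(z)=0\ \text{ for an atom }z,\qquad w(A|B)=[A]+w(A)-w(B).$$
Suppose a binary node of a typing has primary premise $X|Y$. Its *pivot* is $X$ if its degree is $0$, and $Y$ if its degree is at least $1$.

So the pivot of an application is the type it produces, and the pivot of any other composition is the type it cancels.

**Lemma 7.2.** *Let $W$ be the sum of the weights of the leaf types of a typing.*

*(i) If all binary nodes have degree at most $1$, then for every type $A$ the coefficient of $[A]$ in $W$ is the number of binary nodes with pivot $A$.*

*(ii) For atomic $A$, the same holds whatever the degrees.*

*Proof.* Define the *loss* at an internal node as the sum of the weights of its children minus its own weight. Since $w(s)=0$, the losses add up to $W$.

At a raising node the loss is $0$, because the conclusion has weight
$$[Y]+w(Y)-\bigl([Y]+w(Y)-w(X)\bigr)=w(X).$$
At an application the loss is $w(X|Y)+w(Y)-w(X)=[X]$.

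For a composition of degree $d\ge1$, let $\beta_j=|_1Z_1\cdots|_jZ_j$, with $\beta_0$ empty. For any type $V$,
$$w(V\beta_d)=w(V)+\sum_{j=0}^{d-1}[V\beta_j]-\sum_{j=1}^dw(Z_j).$$
The loss is therefore
$$w(X|Y)+w(Y\beta_d)-w(X\beta_d)=[Y]+\sum_{j=1}^{d-1}\bigl([Y\beta_j]-[X\beta_j]\bigr).$$
The last sum is empty when $d=1$, and it involves only compound types for every $d$. ∎

**Example 7.3.** In the grammar of Example 5.3, the leaf weights of $\mathtt{abc}$ add up to $[s]+[y]$. We may first apply $\mathtt b$ to $\mathtt c$, or first compose $\mathtt a$ with $\mathtt b$. In both parses the pivots are $y$ and $s$.

The *Parikh vector* $\psi(u)$ of a string lists the number of occurrences of each word in $u$. In a rigid grammar, $W$ is a linear function of this vector. This has the following consequence.

**Corollary 7.4.** *Suppose that all binary rules have degree at most $1$. Fix parses of strings $u_0,\dots,u_m$ in a rigid grammar $G$, and let $P$ be the set of their pivots. Then $|P|\le|u_0|+\dots+|u_m|$. If $\psi(u)$ lies in the rational span of $\psi(u_0),\dots,\psi(u_m)$, then every pivot of every parse of $u$ in $G$ belongs to $P$.*

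*Proof.* A parse of $u_i$ has $|u_i|-1$ binary nodes, which gives the bound.

Write $W(u)$ for the sum of the weights $w(G(a))$ over the occurrences of words $a$ in $u$. If $\psi(u)=\sum_i\lambda_i\psi(u_i)$, then $W(u)=\sum_i\lambda_iW(u_i)$. Let $A\notin P$. By Lemma 7.2(i), the coefficient of $[A]$ is zero in every $W(u_i)$, and hence in $W(u)$. By the same lemma, no parse of $u$ has a node with pivot $A$. ∎

### 7.2 Composition of Degree One

**Proposition 7.5.** *If $R$ is tame, then every sequence of examples is bounded, in either mode.*

*Proof.* Let $T_0,T_1,\dots$ be structures over $\Delta$ such that every $G_j=\mathrm{RG}(\{T_0,\dots,T_j\})$ exists. The Parikh vectors of their yields lie in $\mathbb Q^\Delta$. So there is an $m$ such that the vectors of $T_0,\dots,T_m$ span all the others. Let $\ell$ be the total length of these first yields, and put
$$\kappa=|\Delta|+|R|+\ell.$$

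Fix $j\ge m$ and parses of $T_0,\dots,T_j$ in $G_j$. Let $K$ consist of the types assigned by $G_j$, the conclusions of the unary rules of $R$, and the pivots of these parses. By Corollary 7.4, $|K|\le\kappa$.

Let $K'$ be the set of types $X|Z$ such that $X$ is the result of some member of $K$, and $|Z$ is the outermost slash and argument of some member of $K$. Then $|K'|\le\kappa^2$, and every compound member of $K$ lies in $K'$.

We show by induction, from the leaves to the root, that the type of every node lies in $K\cup K'$.

- The type of a leaf or of a unary node lies in $K$.
- The type of an application node is its pivot, which lies in $K$.
- Any other node has premises $X|Y$ and $Y|'Z$, and type $X|'Z$. Both premises are compound, so by induction both lie in $K'$. Hence $X$ is the result of a member of $K$, and $|'Z$ is the outermost slash and argument of a member of $K$. Thus $X|'Z\in K'$.

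By Lemma 5.6(ii), the depth of $G_j$ is at most $2^r(\kappa+\kappa^2)$. This bound does not depend on $j$. ∎

**Theorem 7.6.** *Let $R$ be tame and $k\ge1$. The string languages and the structure languages of $k$-valued grammars have finite elasticity, and the algorithm of Section 6.1 learns these grammars from strings.*

*Proof.* Combine Propositions 7.5 and 6.4. ∎

### 7.3 Type Raising without Composition

With unrestricted raising a string can have infinitely many analyses, so the algorithm of Section 6.1 is not available. Corollary 7.4 still applies.

A *raising chain* is a sequence of types $A_0,\dots,A_m$, with $m\ge0$, in which each type after the first is obtained by raising the preceding one. We then write $A_0\preceq A_m$. The conclusion of a raising step determines its premise and its target, and it is larger than its premise. Hence $\preceq$ is decidable, and a chain is determined by its two ends.

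**Lemma 7.7.** *Let $A_0,\dots,A_m$ and $B_0,\dots,B_n$ be raising chains such that $A_m\ B_n\Rightarrow Y$ is an instance of application. Then there are $i\le m$ and $j\le n$ such that all steps after $A_i$ and after $B_j$ have target $Y$, and*

- *either $i=0$ and $A_0=Y/B_j$,*
- *or $j=0$ and $B_0=Y\backslash A_i$.*

*Proof.* By induction on $m+n$. By symmetry, suppose that the application is forward, so that $A_m=Y/B_n$. If $m=0$, take $i=0$ and $j=n$.

Otherwise the last step of the first chain is a forward raising with target $Y$, and $B_n=Y\backslash A_{m-1}$. So $A_{m-1}\ B_n\Rightarrow Y$ is a backward application, and the induction hypothesis applies. ∎

**Theorem 7.8.** *Let $R$ consist of the two application rules and the two raising rules. For every $k$, the string languages of $k$-valued grammars have finite elasticity, and these grammars are effectively learnable from strings.*

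*Proof.* Let $A*B$ be the set of types $Y$ such that $A'\ B'\Rightarrow Y$ is an instance of application for some $A'\succeq A$ and $B'\succeq B$.

The root of a parse has atomic type, so it is not a raising node. Contracting the raising chains, we may therefore regard a parse as a binary tree with lexical types at the leaves and $s$ at the root, in which a node with children of types $A,B$ has a type in $A*B$. The types of its internal nodes are the pivots.

By Lemma 7.7, $Y\in A*B$ exactly when $A=Y/Z$ for some $Z\succeq B$, or $B=Y\backslash Z$ for some $Z\succeq A$. So $A*B$ is computable and has at most two elements. Membership in $\mathrm L(G)$ can thus be decided by trying all bracketings and lexical choices.

Suppose now that strings $u_n$ and languages $L_n=\mathrm L(G_n)$, with $G_n$ rigid over $\Delta$, witness infinite elasticity. Choose $m$ such that the Parikh vectors of $u_0,\dots,u_m$ span those of all the $u_i$, and let $\ell=|u_0|+\dots+|u_m|$.

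For $n>m$, fix parses of $u_0,\dots,u_m$ in $G_n$. Let $K_n$ consist of their pivots, the lexical types of $G_n$, and $s$. Let $C_n$ be the context-free grammar with nonterminals $K_n$, start symbol $s$, and productions
$$G_n(a)\to a,\qquad\qquad Y\to A\,B\quad(Y,A,B\in K_n,\ Y\in A*B).$$
Its language is contained in $L_n$. By Corollary 7.4, it contains every $u_i$ that belongs to $L_n$.

Each $C_n$ is in Chomsky normal form and has at most $|\Delta|+\ell+1$ nonterminals. So there are $n'>n>m$ such that $C_n$ and $C_{n'}$ generate the same language. Since $u_n\in L_{n'}$, the string $u_n$ is generated by $C_{n'}$, and hence by $C_n$. This gives $u_n\in L_n$, a contradiction.

Thus the rigid string languages over $\Delta$ have finite elasticity. Theorem 2.5, applied to the relation between a string and its indexed versions, transfers this to $k$-valued grammars over $\Sigma$. Theorem 2.4 gives effective learnability. ∎

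## 8 Two Limit Points

In this section $x,p,q$ are distinct variables. We write $A/p^n$ for $A/p/\cdots/p$ with $n$ arguments $p$.

### 8.1 Composition of Degree Two

In degree two the loss computed in Lemma 7.2 has a negative term. Concretely, a derivation can remove arguments from a type and later restore them. We use this to make a lexical type count up to a bound of our choice.

**Proposition 8.1.** *Let $R$ be a set of composition rules containing forward application and the forward harmonic rule of degree $2$. Then the string languages of rigid grammars over $\{\mathtt a,\mathtt b,\mathtt c,\mathtt d,\mathtt e\}$ have a limit point.*

*Proof.* For $n\ge1$, let $G_n$ be the grammar
$$\mathtt a\mapsto s/(x/p^n/q),\quad \mathtt b\mapsto x/p^n,\quad \mathtt c\mapsto p,\quad \mathtt d\mapsto p/p/q,\quad \mathtt e\mapsto q/p/q.$$
We claim that the yield and type of every node in a parse appear in the following table, where $i,j\ge0$.

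| row | yield | type | condition |
|---|---|---|---|
| 1 | $\mathtt a$ | $s/(x/p^n/q)$ | |
| 2 | $\mathtt c$ | $p$ | |
| 3 | $\mathtt b\mathtt c^i$ | $x/p^{n-i}$ | $i\le n$ |
| 4 | $\mathtt e^{j+1}$ | $q/p^{j+1}/q$ | |
| 5 | $\mathtt d\mathtt e^j$ | $p/p^{j+1}/q$ | |
| 6 | $\mathtt b\mathtt c^i\mathtt d\mathtt e^j$ | $x/p^{n-i+j}/q$ | $i<n$ |
| 7 | $\mathtt a\mathtt b\mathtt c^i\mathtt d\mathtt e^i$ | $s$ | $i<n$ |

The table contains the lexicon, so it suffices to check that it is closed under composition of every degree. Only forward rules can apply. We distinguish cases by the argument of the primary premise.

- *The argument is $p$.* The primary is in row 3, with $i<n$. The secondary has head $p$, so it is in row 2 or 5. The conclusion is in row 3 or 6 respectively.
- *The argument is $q$.* The primary is in row 4, 5 or 6. The secondary has head $q$, so it is in row 4. The conclusion is in the same row as the primary.
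- *The argument is $x/p^n/q$.* The primary is row 1. The secondary must be in row 6 with $j=i$, and the rule must be application. The conclusion is in row 7.

This proves the claim. Conversely, each string in row 7 is generated: apply $\mathtt b$ to $i$ copies of $\mathtt c$, compose in degree $2$ with $\mathtt d$ and then with $i$ copies of $\mathtt e$, and apply $\mathtt a$ to the result. Therefore
$$\mathrm L(G_n)=\{\mathtt a\mathtt b\mathtt c^i\mathtt d\mathtt e^i\mid 0\le i<n\}.$$

These languages increase strictly. Their union $L$ is generated by the context-free productions
$$s\to\mathtt a\,x\,p,\quad x\to\mathtt b,\quad p\to\mathtt c\,p\,q,\quad p\to\mathtt d,\quad q\to\mathtt e.$$
Let $G_*$ be the rigid grammar
$$\mathtt a\mapsto s/p/x,\quad\mathtt b\mapsto x,\quad\mathtt c\mapsto p/q/p,\quad\mathtt d\mapsto p,\quad\mathtt e\mapsto q.$$
Forward application alone gives $L\subseteq\mathrm L(G_*)$.

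For the converse, we show that a node with yield $u$ has a type $h/z_m/\cdots/z_1$, with all $z_i$ atomic, such that $h\to^*u\,z_1\cdots z_m$. This is true at the leaves. Suppose such a node is the primary premise of a composition. The secondary has some yield $v$ and a type $z_1/y_l/\cdots/y_1$. The conclusion has type $h/z_m/\cdots/z_2/y_l/\cdots/y_1$, and by induction
$$h\to^*u\,z_1\cdots z_m\to^*u\,v\,y_1\cdots y_l\,z_2\cdots z_m,$$
as required. At the root we obtain $s\to^*u$. Hence $\mathrm L(G_*)=L$. ∎

The substitution $x\mapsto x/p$ shows that $G_n\sqsubseteq G_{n+1}$. So the structure languages of the $G_n$ also increase strictly, and the class of rigid structure languages has infinite elasticity. Theorem 6.5 could therefore not have been proved through finite elasticity.

### 8.2 Composition with Type Raising

The second limit point uses the languages $(\mathtt a^*\mathtt b^*)^n$, as Foret and Le Nir do for Lambek grammars [FL02]. Iterated raising appears in the limit points of [BF03]. Our additional difficulty is that crossed composition together with raising can reorder words, so the Lambek calculus gives no upper bound on the language. The pivot count supplies one, whatever the degrees of the rules.

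Let $\pi$ be a map from $\{\mathtt a,\mathtt b\}$ to $\{p,q\}$, and put $\Gamma_t=\pi^{-1}(t)$. For a sequence $\tau=t_1\cdots t_m$ over $\{p,q\}$, define
$$U_{m+1}=x,\qquad U_i=t_i/(t_i\backslash U_{i+1})\quad(1\le i\le m).$$
Let $G_{\pi,\tau}$ be the rigid grammar
$$\mathtt a\mapsto\pi(\mathtt a)/\pi(\mathtt a),\qquad\mathtt b\mapsto\pi(\mathtt b)/\pi(\mathtt b),\qquad\mathtt c\mapsto s/U_1,\qquad\mathtt d\mapsto x.$$

**Lemma 8.2.** *Let $R$ be a set of composition and raising rules containing forward application, forward harmonic composition of degree $1$, and forward raising. Then*
$$\mathrm L(G_{\pi,\tau})=\mathtt c\,\Gamma_{t_1}^*\cdots\Gamma_{t_m}^*\,\mathtt d.$$

*Proof.* To generate these strings, start from $\mathtt d$. For $i=m,\dots,1$, raise the current type $U_{i+1}$ to $U_i$, and compose any number of words of type $t_i/t_i$ on the left. Finally apply $\mathtt c$.

For the other inclusion, consider an arbitrary parse.

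*Step 1: all pivots are atomic.* The counts $\#_s$ and $\#_x$ show that the yield contains exactly one $\mathtt c$ and one $\mathtt d$. If it has $n$ further words, then the parse has $n+1$ binary nodes.

Raising preserves weight, so $w(U_1)=w(x)=0$. Thus the type of $\mathtt c$ has weight $[s]$, the type of $\mathtt d$ has weight $0$, and $t/t$ has weight $[t]$. By Lemma 7.2(ii), one binary node has pivot $s$ and $n$ binary nodes have pivots in $\{p,q\}$. This accounts for all of them.

The root is not a leaf and has atomic type, so it is an application. It is the node with pivot $s$. No node has type $p$ or $q$, because $\#_p$ and $\#_q$ vanish on all lexical types. Hence every other binary node is a composition of degree at least $1$ whose primary premise has argument $p$ or $q$.

*Step 2: the primary premises.* Call a node *small* if its type has argument $p$ or $q$. We prove by induction that a small node has type $t/t$ and yield in $\Gamma_t^+$, for some $t\in\{p,q\}$.

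This holds at the leaves. The root is not small, and neither is a raising node, whose argument is compound. If a composition node is small, then so is its secondary premise, which has the same argument. Its primary premise is small by Step 1. By induction the premises have types $t/t$ and $t'/t'$. The rule then forces $t=t'$ and gives the type $t/t$, with yield in $\Gamma_t^+$.

Consequently, every binary node other than the root has a left child of some type $t/t$, with yield in $\Gamma_t^+$. Its right child has head $t$, and the node has the same type as that child.

*Step 3: the order of the words.* From each child of the root, descend by always taking the only child or the right child. By Step 2, all leaves off these two paths are labelled $\mathtt a$ or $\mathtt b$. So one path ends in $\mathtt c$ and the other in $\mathtt d$. Along each path the type changes only at raising nodes, so the paths give two raising chains.

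Apply Lemma 7.7 with $Y=s$. The type $x$ is atomic, and $s/U_1$ has a forward slash. So the left path ends in $\mathtt c$, and all its raising steps have target $s$. The chain on the right path leads from $x$ to $U_1$, and any further steps have target $s$. The chain from $x$ to $U_1$ is necessarily $U_{m+1},U_m,\dots,U_1$.

It follows that the only types on either path with head $p$ or $q$ are $U_m,\dots,U_1$, met in this order on the way up the right path. By Step 2, further words can be attached only at these types. At $U_i$ they belong to $\Gamma_{t_i}$ and are attached on the left. So the yield lies in $\mathtt c\,\Gamma_{t_1}^*\cdots\Gamma_{t_m}^*\,\mathtt d$. ∎

**Proposition 8.3.** *For $R$ as in Lemma 8.2, the string languages of rigid grammars over $\{\mathtt a,\mathtt b,\mathtt c,\mathtt d\}$ have a limit point.*

*Proof.* Take $\pi(\mathtt a)=p$, $\pi(\mathtt b)=q$ and $\tau=(pq)^n$. Lemma 8.2 gives the languages $\mathtt c(\mathtt a^*\mathtt b^*)^n\mathtt d$, which increase strictly with $n$. Their union is $\mathtt c\{\mathtt a,\mathtt b\}^*\mathtt d$. By the same lemma, this is the language obtained with $\pi(\mathtt a)=\pi(\mathtt b)=p$ and $\tau=p$. ∎

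### 8.3 The Classification

**Theorem 8.4.** *Let $R$ be a standard rule set of degree $d$, let $k\ge1$, and let $\Sigma$ have at least five words. The following are equivalent:*

*(i) the $k$-valued grammars are learnable from strings;*

*(ii) they are effectively learnable from strings;*

*(iii) their string languages have finite elasticity;*

*(iv) either $d=0$, or $d=1$ and $R$ has no raising rules.*

*Condition (iv) implies the others over every finite alphabet.*

*Proof.* Suppose that (iv) holds. If $R$ has no raising rules, it is tame and Theorem 7.6 applies. Otherwise $d=0$ and Theorem 7.8 applies. In both cases we obtain (ii) and (iii), and hence (i).

Suppose that (iv) fails. If $R$ has no raising rules, then $d\ge2$ and Proposition 8.1 applies. Otherwise $d\ge1$ and Proposition 8.3 applies. Rigid grammars are $k$-valued, so in both cases the class has a limit point. This excludes (iii), and by Theorem 2.3 it excludes (i) and (ii). ∎

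## 9 Conclusion and Further Research

We have settled Kanazawa's finite elasticity question, and the question of learnability from strings, for the string languages of all standard systems of composition and type raising. Unification of principal parses converges whenever its chains of hypotheses have bounded depth. For structures, such a bound exists for every finite rule set. For strings and tame rules, it exists because sentences whose Parikh vectors span the others already exhibit every pivot.

The negative results show where extra information becomes necessary. With second-degree composition, or with composition and unrestricted raising together, no bound on lexical ambiguity makes strings sufficient. Derivation structures are sufficient in all these cases.

Several questions remain. We have not treated Steedman's substitution rule $X/Y/Z\ \ Y/Z\Rightarrow X/Z$, for which Lemma 7.2 fails. Nor have we classified the rule sets that contain crossed rules of higher degree without the harmonic ones. Finally, our algorithm considers all the analyses of a sentence, and we make no claim about its efficiency. It would be useful to know whether the linear equations behind Corollary 7.4 can guide this search as well as bound it.
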